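# Globally Convergent Fixed Point Search for the Weighted Myriad, with Optimal Complexity at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted myriad of $N$ samples is the global minimizer of an objective function that can have $N$ local minima. The fixed point iteration of Kalluri and Arce converges to a stationary point of this function, but that point need not be the weighted myriad.

We obtain a global guarantee. For arbitrary samples, weights and linearity parameter, and any integer $b\ge2$, we compute an initial value from which every iterate has objective value within $2^{-b}$ of the global minimum. This takes $O(N\log N\log b+Nb\log^4b)$ operations of exact real arithmetic, with an absolute constant. The iterates converge to a weighted myriad whenever $2^{-b}$ is smaller than the gap between the two lowest stationary values. With restarts, the error in the objective after $m$ steps is at most $2^{-m}$ for all data. We also show that deterministic algebraic algorithms need $\Omega(N\log N)$ operations in the worst case, so the cost is optimal at every fixed accuracy.

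## 1 Introduction

Linear filters perform poorly in impulsive noise. Weighted myriad filters are a robust alternative, based on maximum likelihood estimation of location from Cauchy samples [1, 2]. Their main drawback is computational: each output is the solution of a non-convex minimization problem.

Kalluri and Arce [1] proposed a fixed point iteration for this problem. Their main result, Theorem 3.4, asserts convergence to a local extremum, and to a local minimum if the iteration does not terminate. Laus, Pierre and Steidl [3] pointed out that stationary inflection points must also be allowed. For samples of a common scale, they proved convergence to a local minimum from almost every initial value. Convergence rates for the related mean shift iteration are given in [4].

None of these results controls *which* stationary point is reached. Algorithms I and II of [1] start from all the samples and from the best sample, respectively. The latter choice is also made in [3], where the lack of a guarantee is noted. We show that both choices can miss the minimum by an amount proportional to $N$, however many iterations are performed.

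Other approaches include branch-and-bound search [5] and polynomial approximation [6]. We know of no near-linear worst-case bound with a global guarantee for them. The best such bound we know comes from applying Pan's root finder [7] to the likelihood equation. It contains a term $N\log^4N$, and the precision required grows with the ratio of the sample range to the smallest scale.

In this paper we replace the local convergence theorem by a global one, at a cost independent of the values of the samples and weights. The main results are Theorem 4.1, its corollary, and the lower bound in Theorem 4.2. Table 1 compares the methods.

| Method | Guarantee | Operations |
|---|---|---|
| Algorithm I of [1], $L$ iterations | error can be of order $N$ | $O(N^2L)$ |
| Algorithm II of [1], $L$ iterations | error can be of order $N$ | $O(N^2+NL)$ |
| Root finding [7] | rescaled stationary points to $B$ bits | $O(N\log^2N\,(\log^2N+\log B))$ |
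| Algorithm III (Section 4) | error at most $2^{-b}$ | $O(N\log N\log b+Nb\log^4b)$ |

Table 1: Methods for weighted myriad computation. "Error" is the excess of the objective over its global minimum.

For a fixed error, the complexity of the problem is thus $\Theta(N\log N)$. For an error polynomially small in $N$, our bound is within a factor $O((\log\log N)^4)$ of optimal. We do not claim optimality in $b$: at very high precision, the bound for root finding grows more slowly. Rounding errors are not analyzed.

Several ideas are borrowed. Descent by regularized Taylor polynomials is an established technique [8]. Explicit sets of initial values with a global guarantee are known for Newton's method [9], and piecewise approximation of low degree is used for root finding in [10]. Our implementation adapts the fast multipole method [11, 12] and uses the sampling argument of [13]. The key new ingredient is Lemma 3.2, which gives $25N$ explicit points that come close to every local minimum.

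Section 2 collects properties of the objective function. Section 3 introduces iterations of higher order and proves their global guarantee. Section 4 gives the fast algorithm and the lower bound, and Section 5 gives two examples.

## 2 The Weighted Myriad

Let $x_1,\dots,x_N$ be real samples, $N\ge2$, with weights $w_i>0$ and linearity parameter $K>0$. Samples of zero weight are discarded. Put $S_i=K/\sqrt{w_i}$ and $z_i=x_i+\sqrt{-1}\,S_i$. For real $\theta$, define

$$P(\theta)=\prod_{i=1}^N|\theta-z_i|^2,\qquad Q(\theta)=\log P(\theta),\qquad \sigma(\theta)=\Big(\sum_{i=1}^N|\theta-z_i|^{-2}\Big)^{1/2}.$$

Up to an additive constant, $Q$ is the objective function of [1]. A *weighted myriad* is a global minimizer $\hat\theta$ of $Q$, and the *error* of $\theta$ is
$$E(\theta)=Q(\theta)-Q(\hat\theta).$$
The fixed point mapping of [1] is

$$T(\theta)=\frac{\sum_i x_i|\theta-z_i|^{-2}}{\sum_i|\theta-z_i|^{-2}}=\theta-\frac{Q'(\theta)}{2\sigma(\theta)^2}.\tag{1}$$

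The Taylor coefficients $a_j=Q^{(j)}/j!$ are $a_0=Q$ and

$$a_j(\theta)=-\frac2j\operatorname{Re}\sum_i(z_i-\theta)^{-j},\qquad j\ge1.\tag{2}$$

**Proposition 2.1**

*(a) $|a_1|\le2\sqrt N\sigma$, and $|a_j|\le(2/j)\sigma^j$ for $j\ge2$.*

*(b) If $\sigma(\theta)|t-\theta|\le\delta<1$, then $\sigma(t)\le\sigma(\theta)/(1-\delta)$.*

*(c) (See [1, 3].) $Q(\theta)-Q(T(\theta))\ge Q'(\theta)^2/(4\sigma(\theta)^2)$, and every sequence $\theta_{m+1}=T(\theta_m)$ converges to a stationary point of $Q$.*

**Proof:** (a) Apply to (2) the Cauchy–Schwarz inequality for $j=1$, and the inequality $\|\cdot\|_j\le\|\cdot\|_2$ for $j\ge2$.

(b) Since $|\theta-z_i|\ge1/\sigma(\theta)$, we have $|t-z_i|\ge(1-\delta)|\theta-z_i|$ for each $i$.

(c) The inequality is Theorem 3.1(b) of [1]. It also follows from Lemma 3.1 below with $k=2$. After one step the iterates lie in the sample range, where $\sigma$ is bounded above and away from zero. Hence $Q'(\theta_m)\to0$ and $\theta_{m+1}-\theta_m\to0$. The set of limit points is therefore a connected subset of the finite zero set of $P'$, so it is a single point. ∎

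## 3 Fixed Point Iterations with a Global Guarantee

### 3.1 Higher-Order Fixed Point Formulation

For even $k\ge2$ and $s\ge\sigma(\theta)$, define the *comparison polynomial*

$$C_{k,s}(\theta;h)=\sum_{j=0}^{k-1}a_j(\theta)h^j+(k-1)(sh)^k.$$

Let $T_k(\theta)=\theta+h$, where $h$ is the smallest real global minimizer of $C_{k,\sigma(\theta)}(\theta;\cdot)$. By (1), $T_2=T$.

**Lemma 3.1** *For all real $h$, $Q(\theta+h)\le C_{k,s}(\theta;h)$. If $s|h|\le1/2$, then also*
$$C_{k,s}(\theta;h)\le Q(\theta+h)+(k+1)(sh)^k.$$

**Proof:** Put $u_i=h/(z_i-\theta)$. By (2),

$$Q(\theta+h)-\sum_{j<k}a_j(\theta)h^j=\sum_ig(u_i),\qquad g(u)=\log|1-u|^2+2\operatorname{Re}\sum_{j=1}^{k-1}\frac{u^j}{j}.$$

We have $\sum_i|u_i|^k\le(\sum_i|u_i|^2)^{k/2}\le(sh)^k$. It therefore suffices to show that $g(u)\le(k-1)|u|^k$ for all $u$, and that $g(u)\ge-2|u|^k$ for $|u|\le1/2$.

The inequality $\log y\le y-1$ gives $\log|1-u|^2+2\operatorname{Re}u\le|u|^2$. This is the upper bound for $k=2$. For $k\ge4$ and $|u|\ge1$, it gives
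$$g(u)\le|u|^2+\sum_{j=2}^{k-1}|u|^j\le(k-1)|u|^k.$$

For $k\ge4$ and $|u|\le1$, write $g=2\log|W|$, where $W(u)=(1-u)\exp\sum_{j=1}^{k-1}u^j/j$ is the Weierstrass elementary factor. The classical estimate $|1-W(u)|\le|u|^k$ for $|u|\le1$ [14, Lemma 15.8] gives $g(u)\le2|u|^k$.

Finally, for $|u|\le1/2$,
$$g(u)=-2\operatorname{Re}\sum_{j\ge k}u^j/j\ge-(4/k)|u|^k\ge-2|u|^k.\qquad∎$$

Taking $h=0$ shows that $T_k$ never increases $Q$. The lemma also shows that one step from $\theta$ is nearly as good as any point within a small multiple of $1/\sigma(\theta)$ of it. We therefore need initial values that come this close to the weighted myriad.

### 3.2 Initial Values and Global Convergence

Define
$$G(t)=\sum_{i=1}^N\frac1{S_i}\,\operatorname{length}\Big((-\infty,t]\cap\big[x_i-\tfrac52S_i,\;x_i+\tfrac52S_i\big]\Big).$$
This continuous, piecewise linear function rises from $0$ to $5N$. Our initial values are its quantiles:

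$$\mathcal C=\{c_1,\dots,c_{25N}\},\qquad c_l=\min\{t:G(t)\ge l/5\}.\tag{3}$$

They are found in $O(N\log N)$ operations by sorting the breakpoints of $G$ and scanning them once.

**Lemma 3.2** *If $Q''(\theta)\ge0$, then some $c\in\mathcal C$ satisfies $\sigma(\theta)|c-\theta|\le1/5$ and $\sigma(c)|c-\theta|\le1/4$.*

**Proof:** Write $\sigma=\sigma(\theta)$, $D_i=|\theta-z_i|^2$ and $I=\{i:|\theta-x_i|\le2S_i\}$. Differentiation gives
$$\frac{Q''(\theta)}2=\sum_i\frac1{D_i}\Big(\frac{2S_i^2}{D_i}-1\Big).$$
The bracket is at most $1$ for $i\in I$, and at most $-3/5$ otherwise. Hence $Q''(\theta)\ge0$ implies
$$\sigma^2\le\frac83\sum_{i\in I}\frac1{D_i}\le\frac83\Big(\sum_{i\in I}\frac1{S_i}\Big)^2.$$
In particular, $\sum_{i\in I}1/S_i\ge3\sigma/5$.

Put $\rho=1/(5\sigma)$. For $i\in I$ we have $\sigma^2\ge1/D_i\ge1/(5S_i^2)$, so $\rho<S_i/2$. Thus $[\theta-\rho,\theta+\rho]$ lies in the $i$th interval in the definition of $G$, and
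$$G(\theta+\rho)-G(\theta-\rho)\ge2\rho\cdot\frac{3\sigma}5=\frac6{25}>\frac15.$$
Consequently $[\theta-\rho,\theta+\rho]$ contains a point $c\in\mathcal C$. The second inequality follows from Proposition 2.1(b). ∎

**Theorem 3.1** *For every even $k\ge2$ and every number of iterations $L\ge1$,*
$$\min_{c\in\mathcal C}E\big(T_k^{(L)}(c)\big)\le\min\Big\{\frac1{25},\;\frac{k+1}{4^k}\Big\}.$$

**Proof:** Apply Lemma 3.2 to a weighted myriad $\hat\theta$ to obtain $c$. Since $Q'(\hat\theta)=0$, Lemma 3.1 at $\hat\theta$, with order $2$, gives
$$E(c)\le\sigma(\hat\theta)^2(c-\hat\theta)^2\le1/25.$$
The same lemma at $c$ gives
$$Q(T_k(c))\le C_{k,\sigma(c)}(c;\hat\theta-c)\le Q(\hat\theta)+(k+1)4^{-k}.$$
Both bounds persist because $T_k$ never increases $Q$. ∎

**Remark** The case $k=2$ repairs Algorithm I of [1]. Starting it from $\mathcal C$ instead of the samples guarantees an error of at most $1/25$, and its cost remains $O(N^2L)$.

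We next show when a small error forces exact convergence. Let $\Delta>0$ be the smallest positive value of $E$ at a stationary point, with $\Delta=\infty$ if there is none. Let $\kappa$ be the minimum of $Q''(\hat\theta)/(2\sigma(\hat\theta)^2)$ over all weighted myriads. By Proposition 2.1(a), $0\le\kappa\le1$.

**Theorem 3.2** *Let $\theta_{m+1}=T(\theta_m)$.*

*(a) If $E(\theta_0)<\Delta$, then $\theta_m$ converges to a weighted myriad.*

*(b) If $E(\theta_0)<\min\{\Delta,\kappa^3/200\}$, then $E(\theta_m)\le(1-2\kappa/5)^mE(\theta_0)$ for all $m\ge0$.*

**Proof:** (a) By Proposition 2.1(c), the limit is a stationary point with error below $\Delta$. Its error is therefore zero.

(b) Fix $m$ and put $e=E(\theta_m)$. Let $U$ be the connected component of $\{E\le e\}$ containing $\theta_m$. A minimizer $\hat\theta$ of $Q$ on $U$ is a local minimizer of $Q$. Its error is below $\Delta$, so it is a weighted myriad.

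Put $\hat\sigma=\sigma(\hat\theta)$ and $J=\{t:\hat\sigma|t-\hat\theta|\le\kappa/10\}$. On $J$, Proposition 2.1 gives $\sigma\le\frac{10}9\hat\sigma$ and $|Q'''|\le4\sigma^3\le6\hat\sigma^3$. Hence $Q''\ge\kappa\hat\sigma^2$ on $J$.

At both endpoints of $J$ we then have $E\ge\kappa^3/200>e$, so $U\subset J$. Strong convexity on $J$ gives $Q'(\theta_m)^2\ge2\kappa\hat\sigma^2e$. By Proposition 2.1(c), the next step lowers the error by at least $\frac{81}{200}\kappa e\ge\frac25\kappa e$. ∎

## 4 A Fast Weighted Myriad Computation Algorithm

An *operation* is an exact real addition, subtraction, multiplication, division, comparison, or extraction of a root of a positive number. Roots other than square roots are allowed only to accommodate Pan's routine, which is not needed at fixed accuracy. The algorithm does not evaluate logarithms or integer parts of the data.

We use two published results.

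* **Fast polynomial arithmetic** [15]. Polynomials of degree $d\ge2$ can be multiplied in $O(d\log d)$ operations, and evaluated at $O(d)$ points in $O(d\log^2d)$ operations.
* **Pan's theorem** [7]. Suppose a polynomial of degree $d\ge2$ has all its zeros in the unit disc, and let $B\ge2$. Then all the zeros can be approximated within $2^{-B}$ in $O(d\log^2d\,(\log^2d+\log B))$ operations.

Forming the comparison polynomials directly at all points of $\mathcal C$ would take order $N^2k$ operations. The next lemma avoids this. Put
$$\eta=4^{-k},\qquad p=4k+\lceil\log_2N\rceil.$$

**Lemma 4.1** *In $O(Np\log k)$ operations in total, one can compute for every $c\in\mathcal C$ real numbers $s_c$, $\Pi_c>0$ and $\tilde a_0(c),\dots,\tilde a_{k-1}(c)$ such that*
$$\sigma(c)\le s_c\le\tfrac43\sigma(c),\qquad|\tilde a_0(c)|\le N,\qquad|\log\Pi_c+\tilde a_0(c)-Q(c)|\le\eta,$$
*and $|\tilde a_j(c)-a_j(c)|\le\eta s_c^j$ for $1\le j<k$.*

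**Proof:** See Appendix B.

The algorithm takes one approximate step of order $k$ from each initial value.

**Fixed Point Search Algorithm III** (accuracy $2^{-b}$)

**Step 1:** Let $k$ be the least even integer with $k\ge\max\{b,6\}$. Compute $\mathcal C$ and the numbers in Lemma 4.1.

**Step 2:** For each $c\in\mathcal C$, form
$$F_c(\tau)=\sum_{j<k}\tilde a_j(c)s_c^{-j}\tau^j+(k-1)\tau^k,$$
and find $\tau_c\in[-1,1]$ with $F_c(\tau_c)\le\min_{[-1,1]}F_c+\eta$.

**Step 3:** Let $M$ be the least power of two with $M\ge(3N+2k)^2/\eta$. Choose the $c$ with the smallest score $\Pi_c(1+F_c(\tau_c)/M)^M$, and return $\theta^{[b]}=c+\tau_c/s_c$.

**Theorem 4.1** *For all samples, all positive weights, all $K>0$ and every integer $b\ge2$, Algorithm III can be carried out in*
$$O(N\log N\log b+Nb\log^4b)$$
*operations, with an absolute constant. The iteration $\theta_{m+1}=T(\theta_m)$ started at $\theta_0=\theta^{[b]}$ has the following properties.*

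*(a) $E(\theta_m)\le2^{-b}$ for every $m\ge0$.*

*(b) If $2^{-b}<\Delta$, then $\theta_m$ converges to a weighted myriad.*

*(c) If $2^{-b}<\min\{\Delta,\kappa^3/200\}$, then $E(\theta_m)\le2^{-b}(1-2\kappa/5)^m$.*

**Proof:** *Accuracy.* By Proposition 2.1(c) and Theorem 3.2, it suffices to prove $E(\theta^{[b]})\le2^{-b}$. Put $V_c=\log\Pi_c+F_c$. Lemma 4.1 gives

$$|V_c(\tau)-C_{k,s_c}(c;\tau/s_c)|\le k\eta\qquad(|\tau|\le1).\tag{4}$$

Together with Proposition 2.1(a), that lemma also gives $|F_c|\le3N+2k$ on $[-1,1]$. Since $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, the logarithm of each score is within $\eta$ of $V_c(\tau_c)$.

Let $c'$ be the point chosen in Step 3, and let $c$ be the point that Lemma 3.2 assigns to a weighted myriad $\hat\theta$. Then $\hat\tau=s_c(\hat\theta-c)$ satisfies $|\hat\tau|\le1/3$. By (4) and Lemma 3.1,

$$\begin{aligned}Q(\theta^{[b]})&\le V_{c'}(\tau_{c'})+k\eta\\&\le V_c(\tau_c)+(k+2)\eta\\&\le V_c(\hat\tau)+(k+3)\eta\\&\le Q(\hat\theta)+(k+1)3^{-k}+(2k+3)4^{-k}.\end{aligned}$$

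The quantity $(k+1)(2/3)^k+(2k+3)2^{-k}$ is below $1$ at $k=6$ and decreases thereafter. Thus $E(\theta^{[b]})\le2^{-k}\le2^{-b}$.

*Cost.* Step 1 costs $O(Np\log k)$. Step 3 costs $O(Np)$ by repeated squaring.

In Step 2, $F_c'$ has leading coefficient $k(k-1)$, and its other coefficients have modulus at most $3\sqrt N$. By Cauchy's bound its zeros have modulus at most $2\sqrt N$. Also, $|F_c'|\le4k^2\sqrt N$ on $[-1,1]$.

After rescaling, Pan's theorem with $B=O(p)$ locates these zeros within $\eta/(4k^2\sqrt N)$. Project the approximations onto $[-1,1]$, adjoin $\pm1$, and let $\tau_c$ be the candidate with the least value of $F_c$. A minimizer of $F_c$ on $[-1,1]$ is an endpoint or a zero of $F_c'$, so $\tau_c$ has the required accuracy. The cost for each $c$ is
$$O\big(k\log^2k\,(\log^2k+\log p)\big).$$

If $k\ge\sqrt{\log N}$, then $\log p=O(\log k)$. Otherwise $k\log^2k\log p=O(\log N)$. Step 2 therefore costs $O(N\log N+Nk\log^4k)$. Since $k=O(b)$, the stated bound follows. ∎

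**Remark** For fixed $b$, no root finder is needed. By Proposition 2.1(a) and Lemma 4.1, $|F_c''|$ is bounded on $[-1,1]$ in terms of $k$ alone. A uniform grid containing $\pm1$, of size depending only on $k$, therefore contains a valid $\tau_c$.

Restarts remove all conditions on $\Delta$ and $\kappa$.

**Corollary 4.1.1** *Start from any $\theta_0$. If $m$ is not a power of two, let $\theta_m=T(\theta_{m-1})$. If $m\in\{1,2,4,\dots\}$, let $\theta_m$ be whichever of $T(\theta_{m-1})$ and $\theta^{[2m]}$ has the smaller value of $P$. Then $Q(\theta_m)$ is non-increasing and*
$$E(\theta_m)\le2^{-m}\qquad(m\ge1).$$
*Every limit point is a weighted myriad, and $\theta_m\to\hat\theta$ if the weighted myriad is unique. The first $m\ge2$ steps cost $O(N\log N\log^2m+Nm\log^4m)$ operations.*

**Proof:** No step increases $Q$. For $2^j\le m<2^{j+1}$, the restart at step $2^j$ gives $E(\theta_m)\le2^{-2^{j+1}}\le2^{-m}$. The convergence statements follow because $Q$ is continuous and tends to infinity at $\pm\infty$. For the cost, sum the bound of Theorem 4.1 over $b=2,4,8,\ldots\le2m$, and add $O(N)$ for each step. ∎

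**Computational Complexity:**

An *algebraic computation tree* models a deterministic algorithm that uses the four arithmetic operations, square roots and comparisons. Ben-Or [16] proved that such a tree, deciding membership in a subset of $\mathbb R^N$ with $\nu$ connected components, has depth $\Omega(\log\nu)-O(N)$. We adapt his argument for element distinctness, using the mode-like behavior of the myriad for small $K$ [2].

**Theorem 4.2** *For every $\varepsilon>0$ and $N\ge2$ there is a $K>0$ with the following property. Any algebraic computation tree that, for unit weights and all samples in $[1,N]^N$, returns a $\theta$ with $E(\theta)\le\varepsilon$ has depth $\Omega(N\log N)$.*

**Proof:** Choose $K$ with $0<K^2<e^{-\varepsilon}(2N)^{-2N}$. With $O(N)$ more operations, extend the tree so that it accepts exactly when $\mathbf x\in[1,N]^N$ and the returned $\theta$ satisfies $P(\theta)\ge K^24^{-N}$.

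Suppose $\mathbf x$ is a permutation of $(1,\dots,N)$. For any $\theta$, at most one sample is at distance less than $1/2$ from $\theta$. Hence $P(\theta)\ge K^24^{-N}$, and $\mathbf x$ is accepted.

Suppose instead that $\mathbf x\in[1,N]^N$ has $x_i=x_j$ with $i\ne j$. Then $P(x_i)\le K^4N^{2N}$, so the returned value satisfies
$$P(\theta)\le e^\varepsilon K^4N^{2N}<K^24^{-N}.$$
Thus $\mathbf x$ is rejected.

Each difference $x_i-x_j$ therefore has constant sign on each component of the accepted set. The $N!$ permutations lie in different components, and Ben-Or's theorem gives the result. ∎

By Theorems 4.1 and 4.2 and the remark on fixed $b$, computing the weighted myriad to any fixed error has worst-case complexity $\Theta(N\log N)$ in this model.

## 5 Examples

**Example 1:** This example shows that the samples are inadequate as initial values. Let $K=1$, $N=2r+2\ge4$ and $\delta=1/N$. At each of $\pm1$, place $r$ samples of weight $1$ and one of weight $N^2$. Then
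$$P(\theta)=(\theta^4+4)^r\,\big(\delta^2+(\theta-1)^2\big)\big(\delta^2+(\theta+1)^2\big).$$

Let $\theta\in[1-\delta,1]$, and let $H_\pm$ be the sum of $|\theta-z_i|^{-2}$ over the samples at $\pm1$. Then $H_+\ge1/(2\delta^2)$ and $H_-\le N/4$. By (1),
$$0\le1-T(\theta)=\frac{2H_-}{H_++H_-}\le N\delta^2=\delta.$$
The iterates starting at $1$ therefore stay in $[1-\delta,1]$. On this interval, $P(\theta)/P(0)\ge(5/4-\delta)^r\delta^2$. By symmetry, every iterate started at any sample has
$$E\ge r\log(5/4-1/N)-2\log N.$$

This exceeds $N/10$ for large $N$. It applies to Algorithms I and II of [1] for every $L$. On the same data, the search from $\mathcal C$ has error at most $1/25$.

**Example 2:** The threshold $\Delta$ in Theorem 3.2(a) cannot be raised in general. Take $K=1$, $\mathbf x=(-1,2)$ and $\mathbf w=(3/5,3/4)$. Then
$$P(\theta)=\theta^4-2\theta^3+\frac{128}9,\qquad T(\theta)=\theta\cdot\frac{\theta+8}{2\theta^2-2\theta+8}.$$
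The weighted myriad is $3/2$, and $\Delta=E(0)$. For $-1\le\theta<0$ we have $\theta<T(\theta)<0$. Every such initial value therefore leads to the inflection point $0$, although its error can be arbitrarily close to $\Delta$. This is an instance of the case noted in [3].

## 6 Conclusion

Fixed point search can be given a global guarantee for arbitrary data. A set of $25N$ quantiles reaches every local minimum at its natural scale, and one step of order $k$ from the right quantile leaves an error exponentially small in $k$. At fixed accuracy, the whole search takes $O(N\log N)$ operations, which is optimal for algebraic computation trees. The best dependence on the accuracy, and the behavior of the algorithm in floating point arithmetic, are not settled here.

## A Counting Separated Pairs

Call the $z_i$ *sources* and the points of $\mathcal C$ *targets*. Together they form a multiset $Z$ of $n=26N$ points in the plane. No source coincides with a target. Sizes $|A|$ count multiplicity.

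We use the split tree of Callahan and Kosaraju [12] on the distinct locations in $Z$. For a node $A$, let $\ell(A)$ be the longest side of its axis-parallel bounding rectangle. If $\ell(A)>0$, bisecting that side divides $A$ into its two children. Let $d(A,B)$ be the distance between bounding rectangles. Call a pair *separated* if
$$\max\{\ell(A),\ell(B)\}\le d(A,B)/32.$$
Both members then have diameter at most $d(A,B)/16$.

Begin with all pairs of siblings. While some pair is not separated, replace it by two pairs, splitting the member with the larger $\ell$. Let $\mathcal L$ be the final list. Any two points at distinct locations lie on opposite sides of exactly one pair in $\mathcal L$.

It is proved in [12] that the tree and the list can be built in $O(n\log n)$ operations, and that $|\mathcal L|=O(n)$. Their separation test, with constant $64$, implies ours, so our splitting stops no later than theirs. We need a refinement of this count.

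**Lemma A.1** *For every integer $q\ge1$,*
$$\sum_{\{A,B\}\in\mathcal L}\min\{|A|,q\}\min\{|B|,q\}=O(nq).$$

**Proof:** Parts (i) and (ii) follow the packing argument of [12], and part (iv) uses the method of [13].

(i) *If $\{A,B\}\in\mathcal L$, the parents of $A$ and $B$ both have $\ell>d(A,B)/34$.*

By induction, in every pair generated, both parents have $\ell$ at least as large as that of either member. For siblings, the common parent has $\ell\ge d(A,B)/\sqrt2$. Otherwise the pair came, say, from a non-separated pair $\{A,B'\}$ by splitting $B'$. Then
$$d(A,B)\le d(A,B')+\sqrt2\,\ell(B')<34\,\ell(B').$$
The parent of $A$ has $\ell\ge\ell(B')$, which proves (i).

(ii) *Call a node a $\lambda$-node if it has $\ell\le\lambda$ and its parent has $\ell>\lambda$. A disc of radius $O(\lambda)$ meets $O(1)$ $\lambda$-nodes.*

The bisecting lines of the ancestors of a node cut out a rectangle containing it, possibly unbounded. By induction, both sides of this rectangle are at least half the value of $\ell$ at the parent. The rectangles of distinct $\lambda$-nodes have disjoint interiors. Each contains a square of side $\lambda/2$ covering any prescribed point of the node. Comparing areas proves (ii).

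(iii) *For any $Y\subset Z$, only $O(|Y|)$ pairs in $\mathcal L$ have both members meeting $Y$.*

Build a separate tree and list for $Y$. This list has $O(|Y|)$ pairs. For each $\{A,B\}\in\mathcal L$ in question, choose $y\in A\cap Y$ and $y'\in B\cap Y$. Charge $\{A,B\}$ to the pair $\{U,V\}$ of the new list with $y\in U$ and $y'\in V$.

Put $\delta=d(U,V)$. Both $\delta$ and $d(A,B)$ lie between $\frac89|y-y'|$ and $|y-y'|$. Hence $d(A,B)\ge\delta/2$, and $A\cup B$ lies within distance $2\delta$ of any fixed point of $U$. By (i), $A$ and $B$ are unions of $\lambda$-nodes for $\lambda=\delta/68$. By (ii), only $O(1)$ such nodes are available. Thus $\{U,V\}$ is charged $O(1)$ times.

(iv) Put each element of $Z$ in $Y$ independently with probability $1/q$. A node $A$ meets $Y$ with probability at least
$$1-e^{-|A|/q}\ge\frac{\min\{|A|,q\}}{2q}.$$
These events are independent for disjoint nodes. Taking expectations in (iii), the sum in the lemma divided by $4q^2$ is $O(n/q)$. ∎

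## B Proof of Lemma 4.1

Put $q=\lceil p/k\rceil$. Call a node *heavy* if its size exceeds $q$, and *light* otherwise. Take each pair of $\mathcal L$ in both orders, and break every light member into its single elements. This gives ordered *block pairs* $(A,B)$, and each source–target pair lies in exactly one $A\times B$. By Lemma A.1, there are

* $O(Nq)$ pairs of single elements,
* $O(N)$ pairs of one single element and one heavy node,
* $O(N/q)$ pairs of heavy nodes.

Give every block a center. A single element is its own center. A heavy node inherits the center of a heavy child if it has one, and otherwise uses any of its points.

**The approximation.** Let a block pair $(A,B)$ have centers $\alpha,\beta$, and let $n_A$ be the number of sources in $A$. For a source $z\in A$, write
$$z-\theta=(\alpha-\beta)(1-v_z(\theta)),\qquad v_z(\theta)=\frac{(\theta-\beta)+(\alpha-z)}{\alpha-\beta}.$$
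Summing over the sources in $A$, define the polynomial
$$f_{A,B}(\theta)=-\sum_{z\in A}\sum_{m=1}^p\frac{v_z(\theta)^m}m.$$

Fix a target $c$. With the product and sums running over the block pairs that have $c\in B$, set
$$\Pi_c=\prod|\alpha-\beta|^{2n_A},\qquad s_c=\frac87\Big(\sum\frac{n_A}{|\alpha-\beta|^2}\Big)^{1/2},\qquad f_c=\sum f_{A,B}.$$
Finally, let $\tilde a_j(c)=2\operatorname{Re}f_c^{(j)}(c)/j!$.

**Accuracy.** Separation gives $|v_z(c)|\le1/8$, so
$$\tfrac78|\alpha-\beta|\le|z-c|\le\tfrac98|\alpha-\beta|.$$
Hence $\sigma(c)\le s_c\le\frac97\sigma(c)$ and $|\tilde a_0(c)|\le2N/7$.

Let $\theta$ be complex with $|\theta-c|\le1/(4\sigma(c))$. Then $|\theta-c|\le|z-c|/4$ for every source, so $|v_z(\theta)|\le\frac18+\frac9{32}<\frac12$. The remainder
$$R(\theta)=-\sum_z\sum_{m>p}\frac{v_z(\theta)^m}{m}$$
is therefore analytic on this disc, with $|R|\le N2^{-p}\le16^{-k}$. For real $\theta$ in the disc,
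$$Q(\theta)=\log\Pi_c+2\operatorname{Re}\big(f_c(\theta)+R(\theta)\big).$$
By Cauchy's estimate, for $0\le j<k$ the error in the $j$th coefficient is at most
$$2\cdot16^{-k}(4\sigma(c))^j\le\eta s_c^j.$$
This proves all the inequalities of the lemma.

**Cost.** For a block $A$, define the moments $\mu_l=\sum_{z\in A}(\alpha-z)^l$, $0\le l\le p$, summing over its sources. The coefficient of $(\theta-\beta)^j$ in $f_{A,B}$ is

$$-\frac1{j!}\sum_{l=0}^p\gamma_{j+l}\frac{\mu_l}{l!},\tag{5}$$

where $\gamma_m=(m-1)!\,(\alpha-\beta)^{-m}$ for $1\le m\le p$, and $\gamma_m=0$ otherwise. If a polynomial $\sum_{m\le p}e_m(\theta-\beta)^m$ is re-expanded about $\beta'$, its $j$th coefficient becomes

$$\frac1{j!}\sum_{l=0}^{p-j}(j+l)!\,e_{j+l}\frac{(\beta'-\beta)^l}{l!}.\tag{6}$$

Both formulas are Hankel matrix–vector products, hence convolutions. All $p+1$ coefficients cost $O(p\log p)$. The first $k$ cost only $O(p\log k)$, by cutting the matrix into $k\times k$ blocks. Moving the center of a list of moments is likewise a convolution. The computation has three passes, all exact.

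1. *Moments of heavy nodes, from the leaves upward.* A heavy leaf has only a zeroth moment. A heavy child with the same center as its parent contributes in $O(p)$ operations. A light child contributes in $O(p)$ operations per element, and each element is treated this way at most once. A second heavy child needs a change of center, costing $O(p\log p)$. This occurs at most $n/q$ times, because the heavy nodes without heavy children are disjoint.

2. *Block pairs.* Use (5), computing all coefficients when $B$ is heavy and only the first $k$ when $B$ is a single target. If $A$ is a single element, only $\mu_0$ can be non-zero. The three types of pairs therefore cost $O(k)$, $O(p\log k)$ and $O(p\log p)$ each, respectively. These bounds include the contributions to $s_c$ and $\Pi_c$, since repeated squaring costs $O(\log N)=O(p)$ when $A$ is heavy.

3. *Accumulation, from the root downward.* Each heavy node passes its accumulated polynomial, product and sum to its heavy children. This costs $O(p)$, except for at most $n/q$ changes of center, which use (6). Each target in a light child receives the product, the sum and the first $k$ coefficients from (6), at cost $O(p\log k)$. This happens at most once per target.

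Including the construction of the tree, the total is
$$O\Big(N\log N+Nqk+Np\log k+\frac Nq\,p\log p\Big).$$
Since $qk\le2p$, $p/q\le k$ and $k\log p\le k\log k+p$, this is $O(Np\log k)$. ∎
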